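# CAN PREDICTION THAT SURVIVES REPETITION TELL SPARSE ATTENTION WHAT TO KEEP?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accurate prediction on one source does not tell a sparse attention router what to keep. We show that accuracy under reordering and repetition of blocks does, for every predictor with small memory. Consider any deterministic model that reads a document of $m$ distinct blocks in $p$ passes with $s$ bits of memory. We construct a router that makes $O(p^2s\log m)$ top-1 retrievals. Using only the retrieved blocks, it drives the frozen model to exactly the state that the model reaches on a reordered and repeated copy of the whole document. Sparse risk is therefore at most the worst-source risk of the dense model, up to a small failure probability. We assume nothing about the document distribution, the task, or the smoothness of the model. The budget is optimal for one pass, and neither reordering nor repetition suffices alone. For softmax decoding at finite precision, average accuracy on one explicit repetition source is enough, at any depth. We also obtain a characterization for all promise and search problems: deterministic streaming that tolerates duplicates is polynomially equivalent to top-1 retrieval.

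## 1 INTRODUCTION

A search system collects ten thousand passages about a product recall. A user asks which factory made the faulty part. Some passages are wire reports that appear hundreds of times, and their order changes whenever the index is rebuilt. A long-context model compresses the passages into a small state and answers correctly under all these changes. Its state may mix information from every passage. Could the model have answered from a few passages, and could a router have found them by scoring each passage separately?

Anonymous (2026) explains why accuracy alone cannot settle this. One source may hide a shortcut, and a router that sees the whole document may encode the answer in the positions it selects. That paper evaluates selectors by their worst risk over several sources and shows how to estimate the best members of a declared class. Its guarantees do not say whether any sparse selector is as accurate as the dense model. They also leave the router's access to the document unrestricted.

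We address both points for one family of sources, those that reorder and repeat the blocks of a document. Repeated facts are a source of ambiguity in that paper. Here they produce the router. A model with little memory cannot tell apart the many ways to repeat a few blocks, and this leaves room to hide other blocks among the repetitions. We choose the few blocks so that the entire remaining document can be hidden. Since the model must still answer correctly, the few blocks were enough. The paper makes three contributions.

1. **Robust prediction with small memory yields a sparse router (Section 4).** Every deterministic reader with $p$ passes and $s$ bits has a router with $O(p^2s\log m)$ retrievals that matches its worst-source risk. The predictor stays frozen, and the guarantee holds document by document. Section 3 shows that both reordering and repetition are needed.
2. **The budget is nearly optimal, and the implication reverses (Section 4).** Some readers require $\Omega(ps\log m)$ blocks. A deterministic version of the router gives a polynomial equivalence between robust streaming and top-1 retrieval. The closest earlier result requires a Boolean answer that is computed correctly on every subset of the vocabulary (Knop et al., 2021).
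3. **One source suffices for attention (Section 5).** For readers that aggregate by sums, a fixed heavy-tailed repetition source of polynomial length replaces the worst case. A sparse router reproduces the distribution of the reader's entire computation on that source.

The results bound retained blocks and retrievals. They do not in general bound the time needed to compute a score.

## 2 Problem Setup

Let $\mathcal U$ be a finite vocabulary of at least two possible blocks. It can be arbitrarily large. A *document* is a nonempty set $D\subseteq\mathcal U$ with $|D|\le m$, where $m\ge2$. A block may include its date or original position, so the answer can depend on chronology. Every object below may also depend on the query, which we omit from the notation.

A *presentation* of $D$ is a string $x\in\mathcal U^N$ whose set of entries is exactly $D$. It lists every block at least once, in any order. A *replay* from a set $S$ is any string in $S^N$. We take $N\ge m$.

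**Definition 1** (Reader). A *$(p,s)$-reader* has at most $2^s$ states and a fixed initial state. It scans its input from left to right $p$ times, carrying its state from one pass to the next. Each new state is an arbitrary function of the old state, the current block, the position, and the pass. We write $F(x)$ for the final state. The prediction $h(x)$ is a function of $F(x)$.

This covers recurrent and state-space models at finite precision. It also covers a Transformer whose cache is compressed to $s$ bits after each block by any deterministic method.

Fix any law of $(D,Y)$, where $Y$ is the answer, and any loss $\ell\in[0,1]$. A *presentation source* is a map $\pi$ that assigns a presentation to each document. The worst-source risk of the reader is

$$V(h)=\max_\pi\ \mathbb E\,\ell\big(h(\pi(D)),Y\big). \tag{1}$$

Only documents in the support of the law matter in Eq. (1). The reader may behave arbitrarily on other documents, including masked ones.

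**Definition 2** (Retrieval router). A *retrieval* specifies a real score for each block of $\mathcal U$ and returns the highest-scoring block of $D$. Ties follow a fixed order. A *router* accesses $D$ only through retrievals. Its scores may depend on earlier results and on a random seed independent of $(D,Y)$. Its *retained set* $S$ consists of the returned blocks, and its *budget* is the number of retrievals.

A retrieval is one top-1 attention head with an unrestricted score function. For a fixed seed, a router runs identically on every $D'$ with $S\subseteq D'\subseteq D$. Deleting discarded blocks therefore cannot change its output.

## 3 Why Reordering or Repetition Alone Cannot Tell What to Keep

A small state can summarize a document in a way that no small selection can. Either half of our robustness condition still allows this.

**Proposition 3** (Both changes are needed). *Let $z$ be uniform in $\{0,1\}^m$, let $D=\{(i,z_i):i\in[m]\}$, and let $Y$ be the parity of $z$.*

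1. *A one-pass reader with one bit is correct on every presentation without repetitions.*
2. *A one-pass reader with $O(\log m)$ bits is correct on every presentation that contains the original order as a subsequence.*
3. *Every router with budget $b$, followed by any predictor, has error at least $\frac12-(2m)^b2^{-m-1}$.*

The first reader relies on seeing each block once. The second relies on the order to recognize blocks that it has already counted. A reader with $O(m)$ bits can remember those blocks and tolerate both changes. Thus a positive result needs reordering, repetition, and a memory bound. The next section shows that it needs nothing else.

## 4 How a Robust Reader Reveals What to Keep

### 4.1 Small memory forces a small retained set

**Theorem 4** (From memory to selection). *Let $0<\delta\le1/2$, $R=\lceil4\log_2(m/\delta)\rceil$, and $N\ge(2m+R)(12ps)^p$. For every $(p,s)$-reader on strings of length $N$, there is a router with budget*

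$$24p^2sR+2$$

*that uses $pR+2$ rounds of parallel retrievals. It outputs a replay $x$ from its retained set $S$ and either accepts or rejects. For every document $D$, the following statements hold.*

1. *The router accepts with probability at least $1-\delta$.*
2. *Whenever it accepts, every $D'$ with $S\subseteq D'\subseteq D$ has a presentation $x'$ with $F(x')=F(x)$.*

For one pass and $\delta=1/m$, the budget is $O(s\log m)$ and presentations of length $O(ms)$ suffice. Neither bound depends on the vocabulary.

**Corollary 5** (Sparse risk matches worst-source risk). *Under every law of $(D,Y)$, the replay satisfies*

$$\mathbb E\,\ell(h(x),Y)\le V(h)+\delta.$$

The predictor is the original frozen reader, so it has not been fitted to a position code. The accepted set is also sufficient evidence in a precise sense. All documents between $S$ and $D$ that the reader answers correctly on every presentation have the same answer. If the reader compresses the document before seeing the query, one retained set serves all later queries, because the final state is reproduced exactly.

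The proof rests on one information inequality.

**Lemma 6** (Most blocks can be swapped in). *Let $\mu$ be a distribution on $\mathcal U$, and let $H$ map $\mathcal U^t$ to a set of size at most $2^k$. Draw $z^0,z^1\in\mathcal U^t$ with independent entries from $\mu$. Say that a block $a$* fits *coordinate $i$ if $H(u)=H(z^0)$ for some $u$ with $u_i=a$ and $u_l\in\{z_l^0,z_l^1\}$ for all $l\ne i$. Then*

$$\mathbb E\sum_{i=1}^t\mu\{a:a\text{ does not fit coordinate }i\}\le k.$$

When $t$ is much larger than $k$, a fresh block can usually be inserted, and its effect can be canceled using sampled blocks. Whether it fits depends only on itself and the sample, so the router can score it.

The full proof divides the replay into $R$ segments. Blocks that fit poorly receive more weight when the next segment is sampled. For several passes, the substitutions that are invisible to earlier passes become the entries to which the lemma is applied next. At the end, every block can be hidden in at least $m$ disjoint places. Each block then receives a place of its own.

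### 4.2 The logarithm is necessary

**Theorem 7** (Budget lower bound). *Suppose $s\ge80\log_2m$ and $ps\le\sqrt m$. There are a document $D$ and, for every input length, a $(p,s)$-reader with the following behavior. It answers $1$ on every presentation of $D$. It answers $0$ on every string with fewer than $ps\log_2(m)/640$ distinct blocks.*

This reader perfectly separates $D$ from all small documents. A router runs identically on $D$ and on its retained set. Hence any router whose accepted answers are always correct on this task must retain $\Omega(ps\log m)$ blocks when it accepts $D$, whichever predictor follows it. In this range, the budget of Theorem 4 with $\delta=1/m$ is optimal for one pass and within a factor $O(p)$ of optimal in general.

### 4.3 Robust streaming is equivalent to retrieval

The router can be made deterministic at the cost of a dependence on the vocabulary.

**Theorem 8** (Deterministic routers). *Let $R=\lceil4\log_2|\mathcal U|\rceil$ and $N\ge(2m+R)(24ps)^p$. Every $(p,s)$-reader on strings of length $N$ has a deterministic router with budget $O(p^2s^2\log|\mathcal U|)$ that always accepts and satisfies the second statement of Theorem 4.*

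A *task* specifies a family of documents and a nonempty set of valid answers for each one. This includes promise problems, approximation problems, and questions with several correct answers.

**Corollary 9** (Characterization). *Fix a task. Let $b$ be the least positive budget of a deterministic router that solves it with some predictor. Let $c$ be the least product $ps$ such that, at every length, some $(p,s)$-reader solves it on all presentations. Then*

$$b=O(c^2\log|\mathcal U|),\qquad c=O(b^2\log|\mathcal U|).$$

Thus, on tasks that ignore order and repetition, no deterministic compression scheme has more than a polynomial advantage over selection.

## 5 How One Repetition Source Makes Attention Sparse

Theorem 4 uses the worst presentation source, and its presentation length grows exponentially with the number of passes. Both limitations disappear when the reader aggregates by sums.

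### 5.1 Heavy-tailed repetition suffices at every depth

**Definition 10** (Additive reader). An *additive reader* of depth $L$ and width $s$ has nontrivial finite abelian groups $G_1,\dots,G_L$ with $\prod_l|G_l|\le2^s$. If block $a$ occurs $w_a$ times, the reader computes

$$y_l=\sum_a w_a\,\phi_l(a\mid y_1,\dots,y_{l-1})\in G_l,\qquad l=1,\dots,L. \tag{2}$$

The feature maps $\phi_l$ are arbitrary. The prediction is any function of the *trace* $y(w)=(y_1,\dots,y_L)$.

Softmax decoding over fixed keys and values has this form when summands are rounded to fixed point and accumulated exactly. A head computes $\sum_aw_ae^{\langle q,k_a\rangle}v_a$ and $\sum_aw_ae^{\langle q,k_a\rangle}$, where $q$ depends on earlier layers. The width counts the accumulator bits of all heads and layers. Repeating a cache entry corresponds to adding $\ln w_a$ to its logits.

Fix an integer $\alpha\ge2$ and $0<\varepsilon\le1/2$, and put $T=\lceil40(s+\log_2(m/\varepsilon))\rceil$. The *heavy-tailed source* treats the blocks of $D$ independently. Block $a$ receives an integer level $k_a\ge0$ with $\Pr(k_a\ge k)=2^{-k}$ and a scale $\sigma_a=2^{\alpha k_a}$. Its multiplicity is

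$$w_a=1+T\sigma_a+\xi_a,\qquad \Pr(\xi_a=i)\propto e^{-|i|/\sigma_a}\quad\text{for integers }|i|\le T\sigma_a. \tag{3}$$

Every block occurs at least once. With probability at least $1-\varepsilon$, the total length is at most $3Tm(4m/\varepsilon)^\alpha$. The source depends on the reader only through $s$.

**Theorem 11** (One source suffices). *Every additive reader of depth $L$ and width $s$ has a router with budget*

$$O\Big(LT\log(m/\varepsilon)\,(T^5/\varepsilon)^{1/(\alpha-1)}\Big)$$

*that outputs multiplicities $u$ supported on its retained set. For every document, the law of $y(u)$ is within total variation distance $\varepsilon$ of the law of $y(w)$ under the heavy-tailed source. Consequently, the sparse risk exceeds the average risk on this one source by at most $\varepsilon$.*

For a large constant $\alpha$, the budget is close to $Ls\log m$ when $s\ge\log m$. The theorem also covers randomized additive readers, by fixing their randomness. The reader may depend discontinuously on the last bit of any sum.

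The proof expresses the features of each discarded block as a signed sum of features of much more frequent retained blocks. Removing the discarded blocks then has the same effect as a small shift of the retained multiplicities. The noise in Eq. (3) hides this shift, even from later layers.

### 5.2 Real arithmetic gives explicit scores

With real multiplicities and worst-case robustness, an elementary exchange argument gives an efficient router.

**Proposition 12** (Real-valued sums). *Suppose Eq. (2) consists of $d$ scalar sums over $\mathbb R$. A deterministic router with budget $d$ finds nonnegative real weights $u$ on its retained set such that $y(u)=y(w)$ for some real weights $w$ that are positive exactly on $D$. Each score is the absolute value of a linear combination of the reader's features. Its coefficients come from a linear system of size at most $d$.*

## 6 Related Work

**Sparse attention and long context.** Practical routers score blocks or evict cache entries (Zhang et al., 2023; Tang et al., 2024). Recent theory approximates the output of an attention head by compression or vector search (Chen et al., 2026; Zharkov et al., 2026). Our results preserve the state or trace of a whole model without a continuity assumption. The worst-source objective and the question in the title come from Anonymous (2026).

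**Normal forms for streaming algorithms.** Algorithms that tolerate deletions can be converted to linear sketches on sufficiently long streams (Ganguly, 2008; Li et al., 2014). Corollary 9 is a counterpart for algorithms that tolerate duplicates. Nath et al. (2004) characterize synopses whose state is itself insensitive to order and duplication. We require only a correct answer.

The closest result is the lifting theorem of Knop et al. (2021). After complementation, it turns a deterministic $C$-bit protocol for a total Boolean function of the union of two sets into $O(C^3\log|\mathcal U|)$ OR queries. This gives $O(p^3s^3\log|\mathcal U|)$ retrievals for such tasks. Bhattacharya et al. (2026) treat randomized and quantum protocols for the same class. Those results need less repetition than ours. They require correctness on every subset of the vocabulary, so they do not apply to a model that is accurate only on its data distribution.

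**Proof techniques.** Chakrabarti & Kale (2016) use repeated inputs and cut-and-paste arguments for deterministic multi-pass lower bounds. Our substitutions build on that idea, and the new requirement is to hide a prescribed document that is accessible only by retrieval. Lemma 6 uses the paired-sample method of Steinke & Zakynthinou (2020). The reweighting follows Clarkson (1995). The reader in Theorem 7 refines the recursive missing-item algorithm of Stoeckl (2023). Theorem 11 combines random scaling (Andoni et al., 2011), dissociated sets (Tao & Vu, 2006), the sampling argument of Karger et al. (1995), and Laplace noise (Dwork et al., 2006).

## 7 Conclusion

Accurate prediction tells sparse attention what to keep when the predictor has small memory and its accuracy survives reordering and repetition. Top-1 retrievals find the blocks, and the frozen predictor answers from them. For attention over fixed keys and values, one repetition source is enough.

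Several limits remain. Outside Proposition 12, the router may need time exponential in the memory size, and a replay can be longer than the original document. The bounds are uninformative for self-attention with an uncompressed cache, as Section 3 shows they must be. We have not closed the factor $p$ between Theorems 4 and 7. It also remains open whether general multi-pass readers need exponentially long presentations, and whether randomized sequential readers admit bounded-error routers.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendix A summarizes the hypotheses and resources. Appendix B proves every formal statement. No claim depends on an experiment.

## REFERENCES

Alexandr Andoni, Robert Krauthgamer, and Krzysztof Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

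Anonymous. Can accurate prediction tell sparse attention what to keep in LLMs? Submitted to ICLR 2027, 2026.

Sreejata Kishor Bhattacharya, Farzan Byramji, Arkadev Chattopadhyay, Yogesh Dahiya, and Shachar Lovett. Quantum-classical equivalence for AND-functions. *CoRR*, abs/2606.03249, 2026.

Amit Chakrabarti and Sagar Kale. Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. In *FOCS*, 2016.

Justin Y. Chen, Ying Feng, Piotr Indyk, Michael Kapralov, Ekaterina Kochetkova, and Boris Prokhorov. Towards tight bounds for streaming attention. *CoRR*, abs/2606.07205, 2026.

Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2):488–499, 1995.

Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

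Sumit Ganguly. Lower bounds on frequency estimation of data streams. In *CSR*, 2008.

David R. Karger, Philip N. Klein, and Robert E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42(2):321–328, 1995.

Alexander Knop, Shachar Lovett, Sam McGuire, and Weiqiang Yuan. Log-rank and lifting for AND-functions. In *STOC*, 2021.

Yi Li, Huy L. Nguyen, and David P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

Suman Nath, Phillip B. Gibbons, Srinivasan Seshan, and Zachary R. Anderson. Synopsis diffusion for robust aggregation in sensor networks. In *SenSys*, 2004.

Thomas Steinke and Lydia Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

Manuel Stoeckl. Streaming algorithms for the missing item finding problem. In *SODA*, 2023.

Jiaming Tang, Yilong Zhao, Kan Zhu, Guangxuan Xiao, Baris Kasikci, and Song Han. QUEST: Query-aware sparsity for efficient long-context LLM inference. In *ICML*, 2024.

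Terence Tao and Van Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

Zhenyu Zhang et al. H2O: Heavy-hitter oracle for efficient generative inference of large language models. In *NeurIPS*, 2023.

Stepan Zharkov, Krish Singal, Ashwin Padaki, and Alexandr Andoni. Attention via black-box vector search. *CoRR*, abs/2610.10135, 2026.

## A Result and Resource Summary

Table 1: The four routers. Each one feeds the frozen reader.

| Result | Reader | Accuracy that transfers | Budget |
|---|---|---|---|
| Theorem 4 | $p$ passes, $s$ bits | worst presentation source | $O(p^2s\log(m/\delta))$ |
| Theorem 8 | $p$ passes, $s$ bits | worst presentation source | $O(p^2s^2\log\lvert\mathcal U\rvert)$, deterministic |
| Theorem 11 | additive, width $s$ | one heavy-tailed source | $\mathrm{poly}(s,\log m,1/\varepsilon)$ |
| Proposition 12 | $d$ real sums | worst positive reweighting | $d$, deterministic |

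## B Complete Proofs

### B.1 Proof of Proposition 3

The first reader adds all bits modulo two. The second waits for index $1$, then index $2$, and so on, adding each bit when its turn comes.

For the lower bound, fix all randomness of the router and predictor. There are at most $(2m)^b$ sequences of retrieval results. Each sequence says that certain blocks are present and that all blocks outranking them in the corresponding retrievals are absent. It therefore describes a subcube of $\{0,1\}^m$. Parity is balanced on every subcube with a free coordinate. The other subcubes are single points, with total probability at most $(2m)^b2^{-m}$. □

### B.2 Proofs for Section 4

#### B.2.1 Proof of Lemma 6

The set of blocks that fit coordinate $i$ does not depend on $z_i^1$. The expected measure of its complement is therefore the probability that $z_i^1$ does not fit coordinate $i$.

For $\tau\in\{0,1\}^t$, put $f(\tau)=H(z_1^{\tau_1},\dots,z_t^{\tau_t})$. Call $i$ *frozen at $\tau$* if every $\tau'$ with $f(\tau')=f(\tau)$ has $\tau'_i=\tau_i$. Then $z_i^1$ fails to fit coordinate $i$ exactly when $i$ is frozen at the zero vector. The two entries of each pair are exchangeable. Hence the quantity in the lemma equals the expected number of coordinates frozen at an independent uniform $\tau$.

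Fix $z^0,z^1$. If $r$ coordinates are frozen at $\tau$, the fiber of $f$ containing $\tau$ has at most $2^{t-r}$ elements. Thus

$$r\le\log_2\frac{2^t}{|f^{-1}(f(\tau))|}.$$

The mean of the right side is the entropy of $f(\tau)$, which is at most $k$. □

#### B.2.2 Proof of Theorem 4

Put $t=12ps$ and $n=\lceil2m/R\rceil$. Retrieve an arbitrary block $a_0$. We use the first $Rnt^p\le N$ positions and fill all later positions permanently with $a_0$.

Divide the used positions into $R$ consecutive *segments*. Divide each segment into $n$ intervals of length $t^p$, called level-$p$ cells. For $j\ge1$, divide each level-$j$ cell into $t$ consecutive level-$(j-1)$ cells, called its children. Level-zero cells are single positions.

**The invariant.** After stage $j$, every level-$j$ cell $c$ has a default word $d_c$ and a set $A_c\subseteq\mathcal U$. It also has a substitute word $w_c(a)$ for every $a\in\mathcal U$. All these words have length $t^j$. Let $x^{(j)}$ be the string formed by the defaults. We maintain two properties.

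- **(I1)** The word $d_c$ uses only retained blocks. The word $w_c(a)$ uses only retained blocks and $a$, and it contains $a$ whenever $a\in A_c$.
- **(I2)** Fix any pass $i\le j$, and start from the state in which that pass enters $c$ on $x^{(j)}$. Reading $w_c(a)$ in the positions of $c$ gives the same exit state as reading $d_c$.

Induction over successive cells and passes gives a consequence of (I2). Replacing any number of defaults by substitutes at the same time leaves every level-$j$ boundary state unchanged during the first $j$ passes.

At stage zero, set $d_c=a_0$, $w_c(a)=a$, and $A_c=\mathcal U$. Both properties hold. Give each block a penalty $\Lambda(a)=0$.

**One step.** Stage $j$ processes the segments from left to right, with one step per segment. For a level-$j$ cell $c$ with children $c_1,\dots,c_t$, define

$$\operatorname{fill}_c(u)=w_{c_1}(u_1)\cdots w_{c_t}(u_t),\qquad u\in\mathcal U^t.$$

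Every word chosen at this stage has this form. By the consequence of (I2), these choices cannot change the state in which pass $j$ begins. Once the defaults in earlier segments have been chosen, the state $q$ in which pass $j$ enters the current segment is therefore known.

For $u\in\mathcal U^t$, put $\operatorname{fill}_{c'}(u)$ in every level-$j$ cell $c'$ of the current segment, and run pass $j$ through it from $q$. Let $H_c(u)$ be the pair of states in which this run enters and leaves $c$. The function $H_c$ has at most $2^{2s}$ values and is determined before the present step.

Draw the $2t$ entries of $z^0,z^1$ independently from

$$\mu(a)=\frac{2^{\Lambda(a)}}{W}\quad(a\in D),\qquad W=\sum_{a\in D}2^{\Lambda(a)}.$$

Each draw is one retrieval with score $2^{\Lambda(a)}/E_a$, where the $E_a$ are fresh independent unit exponential variables. These retrievals run in parallel.

For each level-$j$ cell $c$ in the segment, set $d_c=\operatorname{fill}_c(z^0)$. Say that $a$ fits the child $c_i$ if it fits coordinate $i$ for $H_c$, as in Lemma 6. Put $a\in A_c$ if there is an $i$ such that $a$ fits $c_i$ and $a\in A_{c_i}$. In that case choose a witnessing vector $u$ and set $w_c(a)=\operatorname{fill}_c(u)$. Otherwise set $w_c(a)=d_c$.

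Property (I1) follows because $u_i=a$ and the other entries of $u$ are retained. For passes before $j$, property (I2) follows from the previous stage. For pass $j$, the equality $H_c(u)=H_c(z^0)$ says that the two words take the same entry state to the same exit state. That entry state is the one reached on $x^{(j)}$. This proves (I2).

Let $\lambda(a)\in[0,1]$ be the fraction of level-$(j-1)$ cells in this segment that $a$ does not fit. Add $\lambda(a)$ to $\Lambda(a)$. The router can compute this quantity for every $a\in\mathcal U$ from the retrieved blocks.

**The penalties stay small.** Apply Lemma 6 to each $H_c$ and average over the cells. Conditional on all earlier steps,

$$\mathbb E\sum_a\mu(a)\lambda(a)\le\frac{2s}{t}=\frac1{6p}. \tag{4}$$

Since $2^\lambda\le1+\lambda$ on $[0,1]$, one step multiplies $W$ by at most $1+1/(6p)$ in conditional expectation. After all $pR$ steps,

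$$\mathbb EW\le me^{R/6}\le m2^{R/4}.$$

The Markov inequality gives $\Pr(W>2^{R/2})\le m2^{-R/4}\le\delta$.

Use one last retrieval with score $\Lambda$, and accept if its result has penalty at most $R/2$. Acceptance is equivalent to $\Lambda(a)\le R/2$ for all $a\in D$. It has probability at least $1-\delta$. Output $x=x^{(p)}$. The router has used $2tpR+2$ retrievals in $pR+2$ rounds.

**Hiding the document.** Suppose the router accepts, and fix $a\in D$. Call a used position *open* if $a$ fits each cell of levels $0,\dots,p-1$ that contains it. Cells of one level have equal length. A union bound therefore shows that the fraction of positions that are not open is at most $\Lambda(a)/R\le1/2$.

By induction on the level, every cell $c$ containing an open position has $a\in A_c$. Hence $a\in A_c$ for at least $Rn/2\ge m$ level-$p$ cells.

Now let $S\subseteq D'\subseteq D$. Greedily assign distinct level-$p$ cells $c(a)$ to the blocks $a\in D'$, with $a\in A_{c(a)}$. Replace $d_{c(a)}$ by $w_{c(a)}(a)$ for all these blocks, and call the result $x'$. By (I1), its set of entries is exactly $D'$. By (I2), $F(x')=F(x)$. □

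#### B.2.3 Proof of Corollary 5

Fix the seed. For each accepted document, let $\pi(D)$ be the presentation given by Theorem 4 with $D'=D$. For each rejected document, choose any presentation. This defines a source with risk at most $V(h)$. The replay gives the same prediction as this source on every accepted document. Averaging over the seed bounds the additional loss by $\delta$. □

#### B.2.4 Proof of Theorem 7

Let $w$ be the largest multiple of four that is at most $s/20$, so $w\ge s/40$. Put $J=\lfloor\log_4(m/(pw))\rfloor$. Take $p$ disjoint ordered forests, each with $w$ complete four-ary trees of depth $J$. Let $D$ consist of their $pw4^J\le m$ leaves. Pass $i$ ignores every block outside forest $i$.

During a pass, the reader holds a list of $w$ nodes at one depth. It starts with the roots, all unmarked. When it reads a leaf in the subtree of an unmarked listed node, it marks that node. When $w/4$ nodes are marked, there are two cases.

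- If the depth is $J$, the pass succeeds.
- Otherwise, the unmarked nodes have $3w$ children. Divide these into three consecutive runs of $w$ nodes. The new list is the run with the fewest ancestors, and all its nodes are unmarked.

The reader answers $1$ exactly when every pass succeeds.

No leaf in the subtree of an unmarked listed node has appeared earlier in the pass. Until success, such a node exists. Every pass therefore succeeds on a presentation of $D$. Each mark is caused by a previously unseen block, so answer $1$ requires at least

$$\frac{pw(J+1)}4\ge\frac{ps\log_2m}{640}$$

distinct blocks. Here $pw\le\sqrt m$ gives $J+1\ge\frac14\log_2m$.

It remains to bound the memory. Let $Z$ count the listed nodes together with all their ancestors. Two adjacent runs share at most one ancestor at each depth. Thus a change of list gives

$$Z_{\mathrm{new}}\le(Z+3w+2J)/3.$$

Initially $Z=w$, so $Z\le2w+J$ always holds. Encode this subforest with $w$ bits for its roots and four bits per node for its children. Add $w$ bits for the marks and two bits for success in the current and earlier passes. The total is at most $10w+4J+2\le s$. □

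#### B.2.5 Proof of Theorem 8

Use the construction of Theorem 4 with $t=24ps$ and the new value of $R$. Put $\gamma=2s/t=1/(12p)$. Maintain a known set $X\supseteq D$, initially $\mathcal U$. Replace $D$ by $X$ in the definitions of $W$ and $\mu$.

In each step, choose the $2t$ entries of $z^0,z^1$ one at a time. Let $M_k$ be the expectation of $\sum_a\mu(a)\lambda(a)$ when the first $k$ entries have their chosen values and the others are drawn from $\mu$. The router can compute $M_k$. Lemma 6 gives $M_0\le\gamma$. We maintain

$$M_k\le\gamma\,\frac{2t+k}{2t}.$$

Call a block of $X$ *good* if choosing it next preserves this inequality. By the Markov inequality, the good blocks have $\mu$-measure at least $1/(2t+k+1)\ge1/(4t)$. One retrieval with an indicator score either returns a good block or shows that $D$ contains none. In the second case, remove the good blocks from $X$ and restart the current step.

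A completed step multiplies $W$ by at most $1+2\gamma$. A restart multiplies it by at most $1-1/(4t)$. At any time after $r$ restarts,

$$1\le W\le|\mathcal U|\,e^{R/6}e^{-r/(4t)}\le2^{R/2}e^{-r/(4t)}.$$

Hence $r\le2tR$, and every $a\in D$ has $\Lambda(a)\le R/2$. The last part of the proof of Theorem 4 applies unchanged. The budget is at most

$$1+2t(pR+2tR)=O(p^2s^2\log|\mathcal U|).\qquad\square$$

#### B.2.6 Proof of Corollary 9

For the first bound, apply Theorem 8 to an optimal reader at a sufficiently large length. Its answer on the replay is its answer on a presentation of the document, so it is valid.

For the second bound, perform each retrieval in one pass. Store the previous results and the best block seen in the current pass. This uses $b$ passes and $O(b\log|\mathcal U|)$ bits, and the result is independent of order and multiplicity. □

### B.3 Proofs for Section 5

#### B.3.1 Proof of Theorem 11

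Put $J=\lceil\log_2(4m/\varepsilon)\rceil$. Let $g$ be the least integer with $2^{(\alpha-1)g}\ge T^5/\varepsilon$. We have $L\le s\le T/40$ and $J\le T/20$. The choices of $T$ and $g$ give

$$2^s(J+1)^2e^{-T/8}\le\frac\varepsilon4,\qquad 2^sme^{1-T}\le\frac{\varepsilon}{4L},\qquad \theta:=12JsT^2\,2^{-(\alpha-1)g}\le\frac{\varepsilon}{8L}. \tag{5}$$

The router draws the levels $k_a$ from its seed. We couple it to the source by using the same levels. Write $D_k=\{a\in D:k_a\ge k\}$.

**Short signed representations.** Fix a layer $l$ and a possible prefix $y_{<l}$. Let

$$\Phi(a)=\big(\phi_1(a),\phi_2(a\mid y_1),\dots,\phi_l(a\mid y_{<l})\big).$$

For a set $B$, let $\langle B\rangle$ be the set of sums $\sum_{b\in B}c_b\Phi(b)$ with $c_b\in\{-1,0,1\}$. Construct $B_k$ by scanning $D_k$ in a fixed order and adding $a$ whenever $\Phi(a)$ lies outside the current set $\langle B_k\rangle$. At the end, $\Phi(D_k)\subseteq\langle B_k\rangle$.

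The feature sums of distinct subsets of $B_k$ are distinct. Otherwise, the last block in their symmetric difference would not have been added. Hence $|B_k|\le s$.

For $0\le j\le k\le J$, define

$$E_{k,j}=\{a\in D_{k-j}:\Phi(a)\notin\langle B_k\rangle\}.$$

Condition on $D_{k-j}$ and scan it in the same order. Call a block a trial if its feature lies outside the current signed span. A trial belongs to $D_k$ with conditional probability $2^{-j}$, in which case it is added to $B_k$. There are at most $s\le T/2$ successes, and every member of $E_{k,j}$ is a trial. The Chernoff bound gives

$$\Pr(|E_{k,j}|>T2^j)\le\Pr\big(\operatorname{Bin}(T2^j,2^{-j})\le T/2\big)\le e^{-T/8}.$$

There are at most $2^s$ pairs $(l,y_{<l})$. Also $\Pr(D_J\ne\varnothing)\le\varepsilon/4$. By Eq. (5), with probability at least $1-\varepsilon/2$,

$$D_J=\varnothing\quad\text{and}\quad |E_{k,j}|\le T2^j\quad\text{for all }l,\ y_{<l},\ k,\ j. \tag{6}$$

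Fix levels satisfying Eq. (6). All remaining probabilities are conditional on these levels.

**Discarded blocks cause a small shift.** For the given prefix, define

$$K=\bigcup_{k=0}^J\big(B_k\cup E_{k,\min(g,k)}\big).$$

Take $a\in D\setminus K$ with $\Phi(a)\ne0$. Let $\kappa\le J$ be the largest index with $\Phi(a)\in\langle B_\kappa\rangle$. It exists because $D_0=D$, and $\kappa<J$ because $B_J$ is empty. Since $\Phi(a)\notin\langle B_{\kappa+1}\rangle$, we have $k_a\le\kappa$.

Put $j=\kappa+1-k_a$. Then $a\in E_{\kappa+1,j}$, and $a\notin K$ implies $j>g$. Write

$$\Phi(a)=\sum_{b\in B_\kappa}c_{ab}\Phi(b),\qquad c_{ab}\in\{-1,0,1\}.$$

Every $b\in B_\kappa$ has $\sigma_b\ge2^{\alpha(j-1)}\sigma_a$.

Condition on the multiplicities outside $K$, and put $v_b=\sum_ac_{ab}w_a$, with undefined coefficients equal to zero. Then

$$\sum_{a\in D}w_a\Phi(a)=\sum_{b\in K}(w_b+v_b)\Phi(b). \tag{7}$$

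Since $w_a\le3T\sigma_a$, grouping discarded blocks by $(\kappa,j)$ and using Eq. (6) gives

$$\sum_{b\in K}\frac{|v_b|}{\sigma_b}\le\sum_{\kappa=0}^{J-1}\sum_{j>g}T2^j\cdot s\cdot3T\,2^{-\alpha(j-1)}\le\theta. \tag{8}$$

**The noise hides the shift.** Eq. (3) gives $\Pr(|\xi_b|>(T-1)\sigma_b)\le e^{1-T}$. Put $\eta=me^{1-T}$. Outside an event of probability at most $\eta$, both $w_K+v$ and $w_K-v$ lie in the support of $w_K$. By Eq. (8), their probability masses are within a factor $e^\theta$ of the mass at $w_K$. Thus, for every set $\mathcal A$,

$$\Pr(w_K+v\in\mathcal A)\le e^\theta\Pr(w_K\in\mathcal A)+\eta,$$

and the same inequality holds with $w_K$ and $w_K+v$ exchanged.

Define

$$P_l(y_{\le l})=\Pr\Big(\sum_{a\in D}w_a\Phi(a)=y_{\le l}\Big),\qquad Q_l(y_{\le l})=\Pr\Big(\sum_{a\in K}w_a\Phi(a)=y_{\le l}\Big),$$

where $\Phi$ and $K$ are those of the prefix $y_{<l}$. By induction on the layer, the first event says exactly that the true trace begins with $y_{\le l}$. Hence $P_l$ is a probability distribution.

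Use Eq. (7) and average over the multiplicities outside $K$. Since $\theta\le1$, the two shift inequalities give $|P_l-Q_l|\le2\theta P_l+\eta$ pointwise. There are at most $2^s$ points, so Eq. (5) yields

$$\|P_l-Q_l\|_1\le2\theta+2^s\eta\le\frac{\varepsilon}{2L}. \tag{9}$$

**The router.** Having generated $y_{<l}$, the router retrieves the corresponding set $K$. Each greedy choice for $B_k$ takes one retrieval with an indicator score. The members of $E_{k,\min(g,k)}$ can then be retrieved one at a time. One further retrieval verifies that each list is complete. Under Eq. (6), a layer costs at most $(J+1)(s+T2^g+2)$ retrievals. The router stops with an arbitrary output if this limit would be exceeded. Since $2^g\le2(T^5/\varepsilon)^{1/(\alpha-1)}$, the stated budget follows.

The router knows the levels on $K$, so it can compute $Q_l(y_{<l},\cdot)$. It draws $y_l$ in proportion to this vector, and stops with an arbitrary output if the vector is zero. After layer $L$, the generated trace has $Q_L(y)>0$. The router chooses multiplicities $u$ on the last set $K$ with $\sum_au_a\Phi(a)=y$. Then $y(u)=y$.

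For nonzero nonnegative vectors $P,Q$, the triangle inequality gives

$$\|P\|_1\cdot\mathrm{TV}\big(P/\|P\|_1,\ Q/\|Q\|_1\big)\le\|P-Q\|_1.$$

The inequality also holds for $Q=0$ if failure is counted as distance one. Couple the true and generated traces layer by layer, and apply this inequality at each prefix. The probability of a first disagreement at layer $l$ is at most $\|P_l-Q_l\|_1$. By Eq. (9), the total is at most $\varepsilon/2$. Adding the probability that Eq. (6) fails gives the total variation bound. The risk bound follows because the loss lies in $[0,1]$. □

#### B.3.2 Proof of Proposition 12

After $l$ sums, let $\Phi_l(a)\in\mathbb R^l$ list the features determined by the answers chosen so far. Maintain a retained set $B$ whose vectors $\Phi_l(b)$ form a basis of the span of $\Phi_l(D)$. Also maintain positive weights $u$ on $B$ with

$$\sum_{b\in B}u_b\Phi_l(b)=y_{\le l}.$$

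For $l=0$, take $B$ empty.

Let $\phi$ be the next feature map. Solve for a linear functional $\psi$ with $\psi(\Phi_l(b))=\phi(b)$ on $B$. Retrieve a block $a$ maximizing $|\phi(a)-\psi(\Phi_l(a))|$. If the score is zero, $B$ remains a basis after the new coordinate is appended.

Otherwise, appending the coordinate increases the rank by exactly one, and $B\cup\{a\}$ is a basis. Write $\Phi_l(a)=\sum_bc_b\Phi_l(b)$. Give $a$ a weight $\beta>0$ and replace each $u_b$ by $u_b-\beta c_b$. For small $\beta$, all weights remain positive and all earlier sums are unchanged. In either case, define $y_{l+1}$ as the new weighted sum of $\phi$.

After $d$ steps, $y(u)=y$. Every remaining vector $\Phi_d(a)$ lies in the span of the retained vectors. The same exchange gives each remaining block of $D$ a small positive weight without changing any sum. The resulting weights $w$ are positive exactly on $D$ and satisfy $y(w)=y$. □
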